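\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\de}{\Delta}
\newcommand{\gi}{\nabla_{\!\infty}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Sharp error bounds ad infinitum for the\\ generalized simplex gradient in $\R^n$}
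\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst-case error of the generalized simplex gradient (GSG) when the sample points fill a fixed region of $\R^n$. For a hypercube with the reference point at a vertex, Hare, Jarry-Bolduc and Planiden bounded this error by $\frac{2n+1}{2}L\de_S$, where $L$ is the Lipschitz constant of the gradient and $\de_S$ is the sampling radius. We replace $\frac{2n+1}{2}$ by $\frac{1+4\sqrt5}{16}\approx0.6215$ and prove that no smaller constant holds in all dimensions. For every hyperrectangle, we improve their bound by a factor of at least $15n/8$. We also determine the worst-case error, up to absolute constants, for every position of the reference point in a hyperrectangle or an isotropic convex body.
\end{abstract}

\section{Introduction}

Many algorithms in Derivative-Free Optimization (DFO) replace the gradient of the objective function by an approximation computed from function values \cite{AH,CSV}. Their convergence analysis rests on a bound for the approximation error. The way this bound depends on the dimension and on the geometry of the sample set dictates how small the sampling radius must be.

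The \emph{simplex gradient} is the gradient of the affine function that interpolates $f:\R^n\to\R$ at $n+1$ points \cite{Kelley}. The \emph{generalized simplex gradient} (GSG) accepts a reference point $x^0$ and any number $N$ of other points, and uses least squares in place of interpolation. Its classical error bound \cite{Regis} involves $\sqrt N$, the conditioning of the sample set, the sampling radius $\de_S$ and the Lipschitz constant $L$ of $\nabla f$.

The behaviour of the GSG as $N\to\infty$ was examined in \cite{BHJ} for $n=1$, and by Hare, Jarry-Bolduc and Planiden \cite{HJP} for general $n$. Suppose that the points fill a hyperrectangle with side lengths $\de_1,\dots,\de_n$ and a vertex at $x^0$. Let $\de_{\min}=\min_i\de_i$, and let $\gi f$ denote the limit of the GSG. The \emph{error bound ad infinitum} of \cite[Thm.~4.4]{HJP} is
\begin{equation}\label{eq:old}
\|\gi f-\nabla f(x^0)\|\le\frac32\sqrt n\,L\,\frac{\de_S^2}{\de_{\min}},
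\end{equation}
and for a hypercube the right-hand side may be replaced by $\frac{2n+1}{2}L\de_S$. Passing to the limit in the classical bound saves a factor of order $\sqrt n$ (Remark~\ref{rem:classical}). We are not aware of a better estimate. Both arguments bound the Taylor remainder at each sample point separately, and so ignore the fact that all the remainders come from one smooth function.

This work finds the true size of the error. Under the hypotheses of \eqref{eq:old}, we prove that
\begin{equation}\label{eq:new}
\|\gi f-\nabla f(x^0)\|\le\Big(\kappa+\tfrac12\sqrt{\chi^2-1}\Big)L\de_S,
\qquad \kappa=\frac{1+4\sqrt5}{16},\quad \chi=\frac{\de_S}{n}\Big(\sum_{i=1}^n\de_i^{-2}\Big)^{1/2}.
\end{equation}
Here $\chi\ge1$, with equality exactly for hypercubes. The bound \eqref{eq:new} is at most $8/(15n)$ times the bound \eqref{eq:old}, and it is within a factor of $6$ of the worst-case error for every hyperrectangle. The constant $\kappa$ cannot be lowered. When $L$ is measured on the ball of radius $\de_S$, as in the classical bound, the coefficient $1/2$ can be replaced by $59/162$, which cannot be lowered either.

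Two questions left open in \cite{HJP} concern other positions of the reference point and other shapes of the sample region. We address both. In particular, for a hypercube the worst-case error is of order $L\de_S$ at the center and at a vertex, but reaches the order $\sqrt n\,L\de_S$ in between.

Several of our tools are known. Writing a least-squares slope as a weighted average of derivatives is classical \cite{Yitzhaki}; our weight is the normalized Stein kernel of the uniform distribution. Our extremal functions come from the extension theorem of Wells \cite{Wells,ALM}. Such interpolation conditions are used to find worst cases for first-order methods in \cite{THG} and for linear extrapolation in \cite{CWY}. For convex regions we apply the Poincar\'e inequality twice, a standard device, and then quote the recent solution of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL}. The results on hyperrectangles do not depend on \cite{BKL}.

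The paper proceeds as follows. Section~\ref{sec:prel} fixes notation and collects preliminary facts. Section~\ref{sec:rect} reduces the GSG over a hyperrectangle to functions of one variable. Section~\ref{sec:error} proves \eqref{eq:new} and its optimality. Section~\ref{sec:other} treats other reference points and other regions, and Section~\ref{sec:conc} lists some open problems.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We assume that $n\ge2$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and the Frobenius norm is written $\|\cdot\|_F$. The vector of all ones is $\ones$, and $B_n(x;r)$ is the closed ball with center $x$ and radius $r$. Integrals without limits are over $[0,1]$.

The \emph{sample region} $K\subseteq\R^n$ is a compact convex set with nonempty interior that contains the reference point. After a translation, we always take $x^0=0$, and we set $\de_S=\max_{x\in K}\|x\|$. Let $X$ be uniformly distributed on $K$, with mean $m$ and covariance matrix $\Sigma$. Define
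\begin{equation}\label{eq:moments}
M=\E[XX^\top]=\Sigma+mm^\top,\qquad \rho=(\E\|X\|^2)^{1/2},\qquad
q=M^{-1}m=\frac{\Sigma^{-1}m}{1+m^\top\Sigma^{-1}m}.
\end{equation}
The last equality is the Sherman--Morrison formula.

\subsection{Definitions and minor results}

Let $S\in\R^{n\times N}$ have full row rank and columns $s^1,\dots,s^N\in K$. The GSG of $f$ over $S$ is
\[
\nabla_sf(0;S)=(SS^\top)^{-1}\sum_{j=1}^Ns^j\big(f(s^j)-f(0)\big).
\]
Suppose that the empirical distribution of the columns converges weakly to that of $X$. This is the case for the grids of \cite[Sec.~3]{HJP}, which take one point from each cell of an increasingly fine regular partition of a hyperrectangle. Then $SS^\top/N\to M$, and for continuous $f$ the GSG converges to the following vector.

\begin{definition}[GSG ad infinitum]
The \emph{GSG ad infinitum} of $f$ over $K$ is
\[
\gi f=M^{-1}\E\big[X(f(X)-f(0))\big].
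\]
Let $\F(K)$ be the set of functions $f$ that are $\mathcal C^1$ near $K$, satisfy $f(0)=0$ and $\nabla f(0)=0$, and have a $1$-Lipschitz gradient on $K$. The \emph{worst-case error} over $K$ is $\err(K)=\sup_{f\in\F(K)}\|\gi f\|$.
\end{definition}

The map $\gi$ is linear and is exact on affine functions. Hence, $\err(K)$ is the least number such that $\|\gi f-\nabla f(0)\|\le L\,\err(K)$ whenever $\nabla f$ is $L$-Lipschitz on $K$. All the functions in our lower bounds have a $1$-Lipschitz gradient on the whole of $\R^n$. By mollification, these lower bounds remain valid if only $\mathcal C^\infty$ functions are allowed.

\begin{remark}\label{rem:classical}
The classical error bound \cite{Regis}, with $L$ measured on $B_n(0;\de_S)$, equals $\frac12L\de_S^2\,\lambda_{\min}(SS^\top/N)^{-1/2}$. It therefore converges to $\frac12L\de_S^2\,\lambda_{\min}(M)^{-1/2}$. At a vertex of a hyperrectangle, $\de_{\min}^2/12\le\lambda_{\min}(M)\le\de_{\min}^2/3$, so the limit is of order $L\de_S^2/\de_{\min}$. For a hypercube it equals $\sqrt{3n}\,L\de_S$.
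\end{remark}

For a continuous function $\varphi$ on $K$, the best affine approximation in $L^2(K)$ is $x\mapsto a(\varphi)+b(\varphi)^\top x$, where
\[
b(\varphi)=\Sigma^{-1}\E[(X-m)\varphi(X)],\qquad a(\varphi)=\E\varphi(X)-m^\top b(\varphi).
\]

\begin{lemma}\label{lem:split}
If $f\in\F(K)$, then $\gi f=b(f)+a(f)q$.
\end{lemma}
\begin{proof}
We have $\E[Xf(X)]=\Sigma b(f)+m\big(a(f)+m^\top b(f)\big)=Mb(f)+a(f)m$.
\end{proof}

The next theorem describes which values and gradients a function with a $1$-Lipschitz gradient can take.

\begin{theorem}[Wells {\cite{Wells}}; see {\cite[Prop.~3.2, Thm.~3.4]{ALM}}]\label{thm:wells}
Let $\Omega\subseteq\R^n$, $\varphi:\Omega\to\R$ and $g:\Omega\to\R^n$. There is a function $f:\R^n\to\R$ with a $1$-Lipschitz gradient such that $f=\varphi$ and $\nabla f=g$ on $\Omega$ if and only if, for all $x,y\in\Omega$,
\begin{equation}\label{eq:wells}
\big|2(\varphi(y)-\varphi(x))-(g(x)+g(y))^\top(y-x)\big|\le\tfrac12\big(\|y-x\|^2-\|g(y)-g(x)\|^2\big).
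\end{equation}
\end{theorem}

Inequality \eqref{eq:wells} can fail when the gradient is $1$-Lipschitz only on a convex subset \cite{Drori}. Since \eqref{eq:old} assumes nothing outside the sample region, we need a substitute.

\begin{lemma}\label{lem:twopoint}
Let $f\in\F(K)$, $x\in K$ and $g=\nabla f(x)$. Then
\begin{equation}\label{eq:local}
|2f(x)-g^\top x|\le\frac{\|x\|}{\sqrt3}\sqrt{\|x\|^2-\|g\|^2}.
\end{equation}
Moreover, if $\nabla f$ is defined and $1$-Lipschitz on $B_n(0;\de_S)$, then
\begin{equation}\label{eq:global}
|2f(x)-g^\top x|\le\tfrac12\big(\|x\|^2-\|g\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The path $p(s)=\nabla f(sx)$ is $\|x\|$-Lipschitz, with $p(0)=0$ and $p(1)=g$. Integration by parts and $\int(1-2s)\,ds=0$ give
\[
2f(x)-g^\top x=\int(1-2s)\,(p'(s)-g)^\top x\,ds .
\]
We have $\int(1-2s)^2ds=1/3$ and $\int\|p'-g\|^2=\int\|p'\|^2-\|g\|^2\le\|x\|^2-\|g\|^2$. Thus, \eqref{eq:local} follows from the Cauchy--Schwarz inequality.

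For \eqref{eq:global}, we follow the usual proof of \eqref{eq:wells}. The point $z=(x+g)/2$ lies in $B_n(0;\de_S)$, because $\|g\|\le\|x\|$. Taylor's inequality at $x$ and at $0$ yields
\[
f(x)+g^\top(z-x)-\tfrac12\|z-x\|^2\le f(z)\le\tfrac12\|z\|^2 .
\]
This rearranges to $2f(x)-g^\top x\le\frac12(\|x\|^2-\|g\|^2)$. The same argument applies to $-f$.
\end{proof}

\section{The GSG over a dense hyperrectangle}\label{sec:rect}

In this section, we express the GSG ad infinitum through $n$ Lipschitz functions on $[0,1]$, and then prove two inequalities for such functions.

\subsection{Reduction to functions of one variable}

Let $K$ be a hyperrectangle with sides parallel to the axes and side lengths $d=[\de_1\ \cdots\ \de_n]^\top$. Let $D=\diag(d)$. Then $X_i=m_i+\de_i(t_i-\frac12)$, where $t_1,\dots,t_n$ are independent and uniform on $[0,1]$, and $\Sigma=D^2/12$. Define
\[
\tau(t)=6t(1-t),\qquad\text{so that}\qquad \int\tau=1,\quad\int\tau^2=\frac65 .
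\]

\begin{lemma}\label{lem:stein}
If $\varphi$ is $\mathcal C^1$ near $K$, then $[b(\varphi)]_i=\E[\tau(t_i)\,\partial_i\varphi(X)]$ for all $i$. Consequently, $\|b(\varphi)\|^2\le\frac65\E\|\nabla\varphi(X)\|^2$.
\end{lemma}
\begin{proof}
We have $[b(\varphi)]_i=\de_i^{-1}\E[12(t_i-\frac12)\varphi(X)]=-\de_i^{-1}\E[\tau'(t_i)\varphi(X)]$. Integrate by parts in $t_i$, using $\tau(0)=\tau(1)=0$. The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

From here to the end of Section~\ref{sec:error}, the reference point is a vertex, so that
\[
K=R(0;d)=[0,\de_1]\times\cdots\times[0,\de_n],\qquad \de_S=\|d\|,\qquad m=d/2,\qquad \rho^2=\de_S^2/3 .
\]
For numbers $y_1,\dots,y_n$, we write $\av y=\sum_i\de_i^2y_i/\de_S^2$ for their weighted average. Given $f\in\F(K)$, define
\begin{equation}\label{eq:profiles}
\psi_i(t)=\frac{\E[\partial_if(X)\mid t_i=t]}{\de_i},\qquad B_i=\int\tau\psi_i,\qquad
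A=\frac{2\,\E f(X)}{\de_S^2},\qquad \sigma=\frac13-\av{\int\psi^2}.
\end{equation}
Each $\psi_i$ is $1$-Lipschitz, since it is an average of $1$-Lipschitz functions of $t$.

\begin{proposition}\label{prop:formula}
Let $\theta=3n/(3n+1)$ and $u=d/\de_S$, and let $\chi$ be as in \eqref{eq:new}. Then $q=2\theta(u+v)/\de_S$ for a vector $v\perp u$ with $\|v\|=\sqrt{\chi^2-1}$. For $f\in\F(K)$,
\begin{equation}\label{eq:formula}
\frac{\gi f}{\de_S}=w+\big((1-\theta)\av B+\theta A\big)u+\theta\big(A-\av B\big)v,
\end{equation}
where $w\perp u$ and $\|w\|^2=\av{B^2}-\av B^2$.
\end{proposition}
\begin{proof}
By \eqref{eq:moments}, $q=6D^{-1}\ones/(3n+1)$. Hence, $u^\top q=2\theta/\de_S$ and $\|q\|=2\theta\chi/\de_S$, which proves the first claim. Lemma~\ref{lem:stein} gives $[b(f)]_i=\de_iB_i$. It follows that
\[
u^\top b(f)=\de_S\av B,\qquad\|b(f)\|^2=\de_S^2\av{B^2},\qquad a(f)=\tfrac12\de_S^2\big(A-\av B\big).
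\]
Set $w=b(f)/\de_S-\av Bu$ and apply Lemma~\ref{lem:split}.
\end{proof}

The number $A$ is not determined by the functions $\psi_i$, but it is controlled by them.

\begin{lemma}\label{lem:A}
If $f\in\F(K)$, then $\sigma\ge0$ and $\big|A-\av{\int t\psi}\big|\le\sqrt\sigma/3$. If $\nabla f$ is $1$-Lipschitz on $B_n(0;\de_S)$, then $\big|A-\av{\int t\psi}\big|\le\sigma/2$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\E\|\nabla f(X)\|^2\ge\de_S^2\av{\int\psi^2}$. Therefore,
\[
0\le\E\big[\|X\|^2-\|\nabla f(X)\|^2\big]\le\de_S^2\sigma .
\]
Also, $\E[2f(X)-X^\top\nabla f(X)]=\de_S^2\big(A-\av{\int t\psi}\big)$. Now take expectations in \eqref{eq:local}, and use the Cauchy--Schwarz inequality with $\E\|X\|^2=\de_S^2/3$. For the last claim, take expectations in \eqref{eq:global}.
\end{proof}

\subsection{Two inequalities on the unit interval}

Let $g$ be continuous with $\int g=0$, and let $G(t)=\int_0^tg$ be its primitive. For any $1$-Lipschitz function $\psi$,
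\begin{equation}\label{eq:parts}
\int g\psi=-\int G\psi'\le\int|G|,
\end{equation}
with equality if $\psi'=-\sign G$ almost everywhere. The extremal functions below are built from
\[
T(t)=\tfrac14-\big|t-\tfrac12\big|\qquad\text{and}\qquad P(t)=\tfrac79-\big|t-\tfrac13\big| .
\]
Direct integration gives
\begin{equation}\label{eq:tents}
\int T=0,\qquad\int T^2=\frac1{48},\qquad\int\tau T=\frac1{16},\qquad\int P^2=\frac{23}{81}.
\end{equation}
We set $k=4\sqrt5$, so that $k^2=80$, $8<k<9$ and $\kappa=(k+1)/16$.

\begin{lemma}\label{lem:tent1}
Let $\psi$ be $1$-Lipschitz on $[0,1]$. Let $\mu=\int\psi$, $\delta=\int(\tau-1)\psi$ and $c=\int(t-\frac12)\psi$. Then
\[
\int\psi^2\ge\mu^2+k\delta^2+12c^2+\frac1{48}-\frac k{256}.
\]
\end{lemma}
\begin{proof}
Replacing $\psi$ by $-\psi$ if necessary, assume that $\delta\ge0$. Write $\psi=\mu+\psi_e+\psi_o$, where $\psi_e$ is even and $\psi_o$ is odd about $t=\frac12$. The three terms are orthogonal, $\psi_e$ is $1$-Lipschitz, and $\delta=\int(\tau-1)\psi_e$. The Cauchy--Schwarz inequality gives $\int\psi_o^2\ge12c^2$. With $V=\int\psi_e^2$, it remains to show that
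\begin{equation}\label{eq:V}
V\ge k\delta^2+\frac1{48}-\frac k{256}.
\end{equation}

First, suppose that $\delta\le1/20$. Since $\int(\tau-1)^2=1/5$, we have $V\ge5\delta^2$. Then \eqref{eq:V} follows from
\[
(k-5)\delta^2\le\frac1{100}<\frac1{96}<\frac k{256}-\frac1{48}.
\]

Now, suppose that $\delta>1/20$. The primitive of $\tau-1$ is $-t(1-t)(1-2t)$, so \eqref{eq:parts} gives $\delta\le1/16$. The primitive of $\tau-1-2T$ equals $-2t(t-\frac12)^2$ on $[0,\frac12]$ and is odd about $\frac12$, so its absolute value has integral $1/48$. By \eqref{eq:parts} and \eqref{eq:tents},
\[
\delta\le2\int T\psi_e+\frac1{48}\le V+\frac1{24}.
\]
Since $k(\frac1{16}+\delta)>9k/80>1$, we obtain
\[
V\ge\frac1{48}-\Big(\frac1{16}-\delta\Big)\ge\frac1{48}-k\Big(\frac1{256}-\delta^2\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tent2}
Let $h(t)=\tau(t)-t$. Then $\int h^2=8/15$ and $\int hP=55/162$. Every $1$-Lipschitz function $\psi$ on $[0,1]$ satisfies
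\[
2\int h\psi-\int\psi^2\le\frac{32}{81}.
\]
\end{lemma}
\begin{proof}
The first integral is $\int(5t-6t^2)^2dt=8/15$. The primitive of $h-P$ is
\[
G(t)=\begin{cases}-2t(t-\frac13)(t-\frac23)\le0,&0\le t\le\frac13,\\[2pt]
2(1-t)(t-\frac13)(t-\frac16)\ge0,&\frac13\le t\le1.\end{cases}
\]
Thus, $G(1)=0$ and $\int|G|=\frac1{162}+\frac4{81}=\frac1{18}$. By \eqref{eq:parts}, $\int(h-P)\psi\le\frac1{18}$, with equality for $\psi=P$. This gives $\int hP=\frac{23}{81}+\frac1{18}=\frac{55}{162}$. Finally, $-\psi^2\le P^2-2P\psi$, so
\[
2\int h\psi-\int\psi^2\le\int P^2+2\int(h-P)\psi\le\frac{23}{81}+\frac19=\frac{32}{81}.\qedhere
\]
\end{proof}

\section{Sharp error bound ad infinitum over a hyperrectangle}\label{sec:error}

\subsection{The error bound}

We estimate \eqref{eq:formula} in two steps. The first lemma handles the terms that are present for a hypercube, and the second handles the term in $v$.

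\begin{lemma}\label{lem:kappa}
If $f\in\F(K)$, then $\av{B^2}-\av B^2+\max\{\av B^2,A^2\}\le\kappa^2$.
\end{lemma}
\begin{proof}
Let $\mu_i,\delta_i,c_i$ be the numbers that Lemma~\ref{lem:tent1} associates with $\psi_i$, so that $B_i=\mu_i+\delta_i$. Averaging that lemma over $i$ gives
\begin{equation}\label{eq:budget}
\av{\mu^2+k\delta^2}+12\av{c^2}+\sigma\le\frac13-\frac1{48}+\frac k{256}=\frac{k(k+1)}{256}=\frac k{k+1}\kappa^2 .
\end{equation}
Let $\nu_i=(\mu_i-k\delta_i)/(k+1)$. Then
\[
\mu_i=\frac k{k+1}B_i+\nu_i,\qquad\mu_i^2+k\delta_i^2=\frac k{k+1}B_i^2+(k+1)\nu_i^2 .
\]
Define $W=(k+1)\av{\nu^2}+12\av{c^2}+\sigma\ge0$. Inequality \eqref{eq:budget} states that $\av{B^2}+\frac{k+1}kW\le\kappa^2$. In particular,
\begin{equation}\label{eq:BW}
\av{B^2}+W\le\kappa^2 .
\end{equation}
Next, $\int t\psi_i=\mu_i/2+c_i$, so Lemma~\ref{lem:A} yields
\[
|A|\le\tfrac12|\av B|+\tfrac12|\av\nu|+|\av c|+\tfrac13\sqrt\sigma .
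\]
By the Cauchy--Schwarz inequality, together with $\av\nu^2\le\av{\nu^2}$ and $\av c^2\le\av{c^2}$,
\[
A^2\le\Big(\frac14+\frac1{4(k+1)}+\frac1{12}+\frac19\Big)\big(\av B^2+W\big)\le\av B^2+W .
\]
Hence, $\max\{\av B^2,A^2\}\le\av B^2+W$, and \eqref{eq:BW} completes the proof.
\end{proof}

\begin{lemma}\label{lem:intercept}
If $f\in\F(K)$, then $|A-\av B|\le1/2$. If $\nabla f$ is $1$-Lipschitz on $B_n(0;\de_S)$, then $|A-\av B|\le59/162$.
\end{lemma}
\begin{proof}
Note that $B_i-\int t\psi_i=\int h\psi_i$. By Lemmas~\ref{lem:A} and~\ref{lem:tent2} and the Cauchy--Schwarz inequality,
\[
|A-\av B|\le\sqrt{\frac8{15}}\sqrt{\frac13-\sigma}+\frac{\sqrt\sigma}3\le\sqrt{\frac13\Big(\frac8{15}+\frac19\Big)}=\sqrt{\frac{29}{135}}<\frac12 .
\]
Under the stronger hypothesis, the same two lemmas give
\[
\av B-A\le\av{\int h\psi}+\frac\sigma2=\frac16+\frac12\av{2\int h\psi-\int\psi^2}\le\frac16+\frac{16}{81}=\frac{59}{162}.
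\]
Applying this to $-f$ bounds $A-\av B$.
\end{proof}

These estimates combine to give our main result.

\begin{theorem}[Error bound ad infinitum for the GSG]\label{thm:main}
Let $f$ be $\mathcal C^1$ on an open set containing $R(0;d)$, and let $\nabla f$ be $L$-Lipschitz on $R(0;d)$. Let $\kappa$ and $\chi$ be as in \eqref{eq:new}. Then
\begin{equation}\label{eq:main}
\|\gi f-\nabla f(0)\|\le\Big(\kappa+\frac12\sqrt{\chi^2-1}\Big)L\de_S\le\frac45\,\chi L\de_S\le\frac4{5\sqrt n}\,L\,\frac{\de_S^2}{\de_{\min}} .
\end{equation}
In particular, if all $\de_i$ are equal, then
\[
\|\gi f-\nabla f(0)\|\le\frac{1+4\sqrt5}{16}\,L\de_S .
\]
If $\nabla f$ is $L$-Lipschitz on $B_n(0;\de_S)$, then the coefficient $1/2$ in \eqref{eq:main} may be replaced by $59/162$.
\end{theorem}
\begin{proof}
We may assume that $L=1$ and $f\in\F(K)$. The first two terms of \eqref{eq:formula} are orthogonal, and $0<\theta<1$. By Lemma~\ref{lem:kappa}, their sum has norm at most $\kappa$. The third term has norm at most $|A-\av B|\sqrt{\chi^2-1}$, and Lemma~\ref{lem:intercept} gives both versions of the first inequality. The second inequality follows from the Cauchy--Schwarz inequality and $\kappa^2+\frac14<\frac{16}{25}$. The third follows from $\sum_i\de_i^{-2}\le n/\de_{\min}^2$. If all $\de_i$ are equal, then $\chi=1$.
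\end{proof}

\begin{example}
Let $f(x)=\|x\|^2$ and $K=[0,1]^2$, so that $L=2$ and $\de_S=\sqrt2$. Up to a translation and an affine term, this is the example that ends \cite[Sec.~3]{HJP}. We have $b(f)=\ones$, $a(f)=-\frac13$ and $q=\frac67\ones$. The error is therefore $\frac57\sqrt2\approx1.01$. Theorem~\ref{thm:main} bounds it by $1.76$, whereas the hypercube bound of \cite{HJP} is approximately $7.07$.
\end{example}

\begin{remark}
The order $\chi L\de_S$ already holds on finite grids. Let the columns of $S$ be the points of $\prod_i\{\de_i/N_i,2\de_i/N_i,\dots,\de_i\}$, where all $N_i\ge2$. Let $f\in\F(K)$, and take $X$ uniform on this grid, so that Lemma~\ref{lem:split} describes $\nabla_sf(0;S)$. Let $\varphi_i$ be the average of $f$ over all variables but the $i$th. Then $[b(f)]_i=\Cov(X_i,\varphi_i(X_i))/\Var X_i$ is a convex combination of divided differences of $\varphi_i$, so it is within $\de_i$ of $\E\,\partial_if(X)$. Thus, $\|b(f)\|\le2\de_S$ and $|a(f)|\le\frac52\de_S^2$. Since $m_i/\Var X_i\le12/\de_i$ and $m_i^2/\Var X_i\ge3$, we have $\|q\|\le4\chi/\de_S$. Hence, $\|\nabla_sf(0;S)\|\le12\chi\de_S$.
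\end{remark}

\subsection{Optimality of the error bound}

The proofs above suggest that a worst-case function is a sum of functions of one variable whose derivatives are $\pm(T+\sqrt5/4)$ or $P$. Such a sum is not in $\F(K)$, because its gradient does not vanish at the origin. In high dimensions, this can be repaired by changing the function on a set of exponentially small volume.

\begin{lemma}\label{lem:glue}
Let $K=[0,1]^n$ and $F_n(x)=\sum_{i=1}^n\varphi_i(x_i)$, where the $\varphi_i$ belong to a fixed finite set of functions on $\R$ with $1$-Lipschitz derivatives. Define
\[
Y_n(x)=2F_n(x)-x^\top\nabla F_n(x),\qquad Z_n(x)=\tfrac12\big(\|x\|^2-\|\nabla F_n(x)\|^2\big).
\]
Suppose that $|\E Y_n(X)|\le\E Z_n(X)-\varepsilon n$ for some $\varepsilon>0$ and all large $n$. Then there are functions $f_n\in\F(K)$, with $1$-Lipschitz gradients on $\R^n$, such that
\[
|a(f_n)-a(F_n)|+\|b(f_n)-b(F_n)\|\to0\qquad\text{as }n\to\infty .
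\]
\end{lemma}
\begin{proof}
Let $\Omega_n=\{x\in K\setminus\{0\}:|Y_n(x)|\le Z_n(x)\}$. Prescribe the values and gradients of $F_n$ on $\Omega_n$, and the value $0$ and gradient $0$ at the origin. Condition \eqref{eq:wells} holds for two points of $\Omega_n$, because $\nabla F_n$ is $1$-Lipschitz on $\R^n$. It holds for the origin and a point of $\Omega_n$ by the definition of $\Omega_n$. Theorem~\ref{thm:wells} provides a function $f_n\in\F(K)$ that has a $1$-Lipschitz gradient on $\R^n$ and equals $F_n$ on $\Omega_n$.

Each of $Z_n(X)\pm Y_n(X)$ is a sum of $n$ independent, uniformly bounded random variables, and has mean at least $\varepsilon n$. By Hoeffding's inequality, $X\notin\Omega_n$ with probability at most $2e^{-cn}$, where $c>0$ does not depend on $n$. On $K$, we have $|f_n|\le n/2$ and $|F_n|=O(n)$. Hence, $\E|f_n(X)-F_n(X)|=O(ne^{-cn})$. The result follows because $a$ and $b$ are linear, with $\|b(\varphi)\|\le6\sqrt n\,\E|\varphi(X)|$ and $|a(\varphi)|\le(1+3n)\E|\varphi(X)|$.
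\end{proof}

\begin{theorem}[Optimality]\label{thm:sharp}
The following statements hold.
\begin{enumerate}
\item[(i)] For every $n\ge2$ and every $d$, we have $\frac17\chi\de_S\le\err(R(0;d))\le\frac45\chi\de_S$.
\item[(ii)] For the hypercubes $[0,1]^n$, where $\de_S=\sqrt n$,
\[
\sup_{n}\frac{\err([0,1]^n)}{\de_S}=\lim_{n\to\infty}\frac{\err([0,1]^n)}{\de_S}=\frac{1+4\sqrt5}{16}.
\]
\item[(iii)] Let $C$ and $\beta$ be constants such that $\|\gi f-\nabla f(0)\|\le(C+\beta\sqrt{\chi^2-1})\de_S$ for all $n$, all $d$ and all $f$ with a $1$-Lipschitz gradient on $\R^n$. Then $\beta\ge59/162$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in (i) and (ii) are contained in Theorem~\ref{thm:main}.

(i) For $f(x)=\|x\|^2/2$, we have $\psi_i(t)=t$, $B_i=1/2$ and $A=1/3$. By \eqref{eq:formula},
\[
\frac{\|\gi f\|^2}{\de_S^2}=\Big(\frac12-\frac\theta6\Big)^2+\frac{\theta^2}{36}(\chi^2-1)\ge\frac{\theta^2\chi^2}{36},
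\]
and $\theta\ge6/7$.

(ii) Fix $\eta\in(0,1)$. Let $\Psi'=T+\sqrt5/4$ on $\R$. By \eqref{eq:tents}, $\int(\Psi')^2=1/3$ and $\int\tau\Psi'=\kappa$. Take
\[
F_n(x)=\eta\sum_{i=1}^n(-1)^i\Psi(x_i).
\]
Then $\E Z_n(X)=n(1-\eta^2)/6$, while $\E Y_n(X)=O(1)$ because the signs alternate. Let $f_n$ be given by Lemma~\ref{lem:glue}. By Lemma~\ref{lem:stein}, $[b(F_n)]_i=(-1)^i\eta\kappa$, so the projection of $b(F_n)$ onto $\ones^\perp$ has norm at least $\eta\kappa\sqrt{n-1}$. Since $q$ is parallel to $\ones$, Lemma~\ref{lem:split} gives $\|\gi f_n\|\ge\eta\kappa\sqrt{n-1}-o(1)$. Let $n\to\infty$ and then $\eta\to1$.

(iii) Fix $\eta\in(0,1)$. Take $F_n(x)=\sum_i\Psi(x_i)$ on $[0,1]^n$, where now $\Psi'=P$. By \eqref{eq:tents}, $\E Z_n(X)=2n/81$. Choose the additive constant in $\Psi$ so that $\E Y_n(X)=-2\eta n/81$; this constant does not depend on $n$. Let $f_n$ be given by Lemma~\ref{lem:glue}. By Lemmas~\ref{lem:stein} and~\ref{lem:tent2},
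\[
-2a(F_n)=n\int\tau P-2\,\E F_n(X)=n\int hP-\E Y_n(X)=\frac{55+4\eta}{162}\,n .
\]
Now regard $f_n$ as a function on $\R^{n+1}$ that ignores the last variable, and use the region $[0,1]^n\times[0,\varepsilon]$. This leaves $a(f_n)$ unchanged and appends a zero to $b(f_n)$. As $\varepsilon\to0$, we have $\chi\to\infty$ and $\de_S^2\to n$. Since $\|q\|=2\theta\chi/\de_S$, with $\theta$ taken in dimension $n+1$, Lemma~\ref{lem:split} gives
\[
\beta\ge\lim_{\varepsilon\to0}\frac{\|\gi f_n\|}{\chi\de_S}=\frac{3n+3}{3n+4}\cdot\frac{2|a(f_n)|}n .
\]
Let $n\to\infty$ and then $\eta\to1$.
\end{proof}

\section{The GSG for other reference points and sample regions}\label{sec:other}

We now allow the reference point to be anywhere in $K$. Its position is recorded by the vector $m$, which points from the reference point to the centroid. We start with a lower bound that holds for every region.

\begin{lemma}\label{lem:universal}
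For every sample region $K$, we have $\err(K)\ge\rho/2$.
\end{lemma}
\begin{proof}
For a unit vector $u$, let $f_u(x)=\frac12(u^\top x)\|x\|$. For $x\ne0$, let $c$ and $s$ be the cosine and sine of the angle between $u$ and $x$. In a suitable orthonormal basis, $\nabla^2f_u(x)$ is block diagonal, with blocks
\[
\frac12\begin{bmatrix}2c&s\\s&c\end{bmatrix}\qquad\text{and}\qquad\frac c2\id_{n-2}.
\]
Since $(2-2|c|)(2-|c|)\ge1-c^2=s^2$, both matrices $\id\pm\nabla^2f_u(x)$ are positive semidefinite. The gradient of $f_u$ is continuous and vanishes at $0$, so $f_u\in\F(K)$. We have $\gi f_u=Qu$, where $Q=\frac12M^{-1}\E[\|X\|XX^\top]$. Hence, $\err(K)\ge\|Q\|$. Finally,
\[
\|Q\|\rho^2=\|Q\|\tr M\ge\tr(MQ)=\tfrac12\E\|X\|^3\ge\tfrac12\rho^3.\qedhere
\]
\end{proof}

\subsection{A hyperrectangle with an arbitrary reference point}

\begin{theorem}[Error bound ad infinitum for any reference point]\label{thm:anypoint}
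Let $K$ be any hyperrectangle with side lengths $d$ that contains the reference point, so that $q=12D^{-2}m/(1+12\|D^{-1}m\|^2)$. Then
\[
\max\Big\{\frac{\|d\|}7,\ \frac{\|d\|^2\|q\|}{144}-\frac23\|d\|\Big\}\le\err(K)\le\frac23\|d\|+\frac12\|d\|^2\|q\| .
\]
In particular, $\err(K)$ is within absolute constant factors of $\|d\|+\|d\|^2\|q\|$.
\end{theorem}
\begin{proof}
We have $\|d\|^2/12\le\rho^2\le\|d\|^2/3$ and $\|m\|\le\|d\|/2$. For $f\in\F(K)$, Lemma~\ref{lem:stein} gives $\|b(f)\|\le\sqrt{6/5}\,\rho\le\frac23\|d\|$. Hence, $|a(f)|\le\frac12\rho^2+\|m\|\|b(f)\|\le\frac12\|d\|^2$, and the upper bound follows from Lemma~\ref{lem:split}. Lemma~\ref{lem:universal} gives $\err(K)\ge\|d\|/7$. For the other lower bound, it suffices to find $f\in\F(K)$ with $|a(f)|\ge\|d\|^2/144$.

On $[-\frac12,\frac12]$, subtract from $y^2/2$ and from $y|y|/2$ their best affine approximations. The results are
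\[
r_1(y)=\frac{y^2}2-\frac1{24},\qquad r_2(y)=\frac{y|y|}2-\frac{3y}{16}.
\]
We have $|r_2(y)|\ge1/144$ for $\frac14\le|y|\le\frac13$, and $|r_1(y)|\ge1/96$ for all other $y$. For each $i$, choose $\varphi_i\in\{\pm r_1,\pm r_2\}$ with $\varphi_i(-m_i/\de_i)\ge1/144$. The function $F(x)=\sum_i\de_i^2\varphi_i((x_i-m_i)/\de_i)$ has a $1$-Lipschitz gradient, and $a(F)=0$. Then $f(x)=F(x)-F(0)-\nabla F(0)^\top x$ lies in $\F(K)$, and $|a(f)|=F(0)\ge\|d\|^2/144$.
\end{proof}

\subsection{A convex sample region}

Let $\gamma=\gamma(K)$ be the least constant such that
\begin{equation}\label{eq:poincare}
\Var\varphi(X)\le\gamma\,\E\big[\nabla\varphi(X)^\top\Sigma\nabla\varphi(X)\big]\qquad\text{for all Lipschitz }\varphi:K\to\R .
\end{equation}
This is the Poincar\'e constant of $\Sigma^{-1/2}(X-m)$, and it equals $12/\pi^2$ for a hyperrectangle. Klartag \cite{Klartag} proved that $\gamma=O(\log n)$ for all $K$. By Theorem~1.1 of the preprint \cite{BKL} of Bizeul, Klartag and Lehec, which builds on a criterion of Song and Zhang, $\gamma$ is bounded by an absolute constant. We keep $\gamma$ explicit in our inequalities.

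\begin{theorem}[Error bound ad infinitum over a convex region]\label{thm:convex}
For any sample region $K$, let $\omega=\|\Sigma\|_F/\sqrt{\lambda_{\min}(M)}$. Then
\[
\Big|\err(K)-\frac12\rho^2\|q\|\Big|\le\rho+\frac12\rho\|m\|\|q\|+(\gamma+1)\omega .
\]
\end{theorem}
\begin{proof}
Let $f\in\F(K)$. Define $g=\E\nabla f(X)$, $\alpha=\E f(X)-g^\top m$ and $r(x)=f(x)-\alpha-g^\top x$. Then $\|g\|\le\rho$ and
\begin{equation}\label{eq:three}
\gi f=g+\alpha q+M^{-1}\E[Xr(X)].
\end{equation}
Choose orthonormal coordinates in which $\Sigma=\diag[\lambda_1\ \cdots\ \lambda_n]$. Both $r(X)$ and $\nabla r(X)$ have mean zero. Applying \eqref{eq:poincare} to $r$ and then to each $\partial_ir$, we obtain
\[
\E r(X)^2\le\gamma\sum_i\lambda_i\E(\partial_ir(X))^2\le\gamma^2\sum_{i,j}\lambda_i\lambda_j\E(\partial_j\partial_if(X))^2\le\gamma^2\|\Sigma\|_F^2 .
\]
The last step uses $\lambda_i\lambda_j\le(\lambda_i^2+\lambda_j^2)/2$ and the fact that, almost everywhere, each row and column of $\nabla^2f$ has norm at most $1$. For a unit vector $u$, we have $\E(u^\top M^{-1}X)^2=u^\top M^{-1}u\le1/\lambda_{\min}(M)$. By the Cauchy--Schwarz inequality, the last term of \eqref{eq:three} has norm at most $\gamma\omega$.

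Since $f(x)=\int\nabla f(sx)^\top x\,ds$ and $\E[X-m]=0$,
\[
\alpha=\int\E\Big[\big(\nabla f(sX)-\nabla f(sm)\big)^\top(X-m)+\big(\nabla f(sX)-\nabla f(X)\big)^\top m\Big]ds .
\]
Hence, $|\alpha|\le\frac12\tr\Sigma+\frac12\rho\|m\|\le\frac12\rho^2+\frac12\rho\|m\|$. This proves the upper bound on $\err(K)$.

For the lower bound, write $m=\|m\|u$ with $\|u\|=1$, and take $f(x)=\frac12x^\top(\id-2uu^\top)x$. Then $\alpha=\frac12\rho^2-u^\top\Sigma u$. Since $m^\top M^{-1}m\le1$, we have $\|q\|^2\le1/\lambda_{\min}(M)$, so $(u^\top\Sigma u)\|q\|\le\omega$. Thus, \eqref{eq:three} gives $\|\gi f\|\ge\frac12\rho^2\|q\|-\rho-(\gamma+1)\omega$.
\end{proof}

We call $K$ \emph{isotropic} if $\Sigma=\lambda\id$ for some $\lambda>0$. Hypercubes, balls, cross-polytopes and regular simplices are examples. For such regions, Theorem~\ref{thm:convex} determines the error at every reference point.

\begin{corollary}\label{cor:iso}
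Let $\Sigma=\lambda\id$, and let $s=\|m\|/\sqrt\lambda$. Then
\[
\frac{\err(K)}\rho\ge\frac12\qquad\text{and}\qquad\Big|\frac{\err(K)}\rho-\frac{\sqrt n\,s}{2(1+s^2)}\Big|\le\gamma+3 .
\]
Hence, by \cite{BKL}, $\err(K)$ is within absolute constant factors of $\rho\big(1+\sqrt n\,s/(1+s^2)\big)$.
\end{corollary}
\begin{proof}
Here $q=m/(\lambda+\|m\|^2)$ and $\rho^2=\lambda(n+s^2)$. Thus, $\|m\|\|q\|\le1$ and $\omega\le\sqrt{n\lambda}\le\rho$. Moreover, $\rho\|q\|=s\sqrt{n+s^2}/(1+s^2)$ differs from $\sqrt n\,s/(1+s^2)$ by at most $1$. Apply Lemma~\ref{lem:universal} and Theorem~\ref{thm:convex}.
\end{proof}

\begin{example}
For a hypercube, $\rho$ and $\de_S$ are comparable at every reference point. Move the reference point from the center, where $s=0$, to a vertex, where $s=\sqrt{3n}$. The ratio $\err(K)/\rho$ is bounded at both ends, but equals $\sqrt n/4+O(1)$ at $s=1$. So, in high dimensions, the error is not monotone in the distance to the center.
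\end{example}

When the reference point is the centroid, we have $q=0$ and $\rho\le\omega$, so Theorem~\ref{thm:convex} gives $\err(K)\le(\gamma+2)\omega$. The order $\omega$ cannot be improved for any covariance matrix.

\begin{proposition}
For every positive definite $\Sigma$, there is a sample region $K$ with covariance matrix $\Sigma$ such that $m=0$ and $\err(K)\ge\omega/43$.
\end{proposition}
\begin{proof}
Assume that $\Sigma$ is diagonal, with entries $\lambda_1\le\dots\le\lambda_n$. Let $\Lambda=(\sum_{j\ge2}\lambda_j^2)^{1/2}\ge\|\Sigma\|_F/\sqrt2$. For $j\ge2$, let $\varepsilon_j=\pm\lambda_j/(2\Lambda)$, with the signs chosen successively so that $|\sum_j\varepsilon_j|\le\frac12$. Let $U$ be uniform on the polytope
\[
\{z\in\R^n:\ |z_1|\le1,\ |z_j|\le1+\varepsilon_jz_1\text{ for }j\ge2\}.
\]
By symmetry, its covariance matrix is diagonal and $\E U_j=0$ for $j\ge2$. Define $K$ through $X_j=(\lambda_j/\Var U_j)^{1/2}(U_j-\E U_j)$ for $1\le j\le n$.

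The density of $U_1$ is proportional to $\prod_j(1+\varepsilon_jz_1)$. This product lies in $[e^{-3/4},e^{1/2}]$, since $y-y^2\le\log(1+y)\le y$ for $|y|\le\frac12$. Hence, $\Var U_1\ge e^{-5/4}/3>1/11$. For $j\ge2$, we have $\E[U_j^2\mid U_1]=(1+\varepsilon_jU_1)^2/3$. It follows that $\Var U_j\le3/4$ and $\sign(\varepsilon_j)\Cov(U_1,U_j^2)\ge|\varepsilon_j|\Var(U_1)/3$. For $f(x)=\frac12\sum_{j\ge2}\sign(\varepsilon_j)x_j^2$, we obtain
\[
[\gi f]_1=\frac{\E[X_1f(X)]}{\lambda_1}\ge\frac29\sqrt{\frac{\Var U_1}{\lambda_1}}\sum_{j\ge2}\lambda_j|\varepsilon_j|\ge\frac{\Lambda}{9\sqrt{11\lambda_1}}\ge\frac\omega{43}.\qedhere
\]
\end{proof}

Finally, we consider the second-order bound of \cite[Thm.~5.10]{HJP}. It estimates the error of $\gi f$ over a ball centered at the reference point, with a constant that grows linearly in $n$.\footnote{The integral formula in \cite[Thm.~5.6]{HJP} is our $\gi f$. The polar grid used there is not asymptotically uniform, and we make no claim about the unweighted GSG on that grid.} For the ball, a dimension-free constant can be deduced from known estimates for smoothing on a sphere \cite{BCCS}. The same is true for many other shapes.

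\begin{proposition}
Let $K=-K$, let $f$ be $\mathcal C^2$ near $K$, and let $\nabla^2f$ be $L_H$-Lipschitz on $K$. Then
\[
\|\gi f-\nabla f(0)\|\le\begin{cases}\frac14L_H\de_S^2&\text{if $K$ is a hyperrectangle},\\[2pt]\frac12\sqrt\gamma\,L_H\de_S^2&\text{if $K$ is isotropic}.\end{cases}
\]
\end{proposition}
\begin{proof}
Let $r$ be the remainder of the second-order Taylor expansion of $f$ at $0$, so that $\|\nabla r(x)\|\le L_H\|x\|^2/2$. By symmetry, $m=0$ and the quadratic term does not contribute to $\gi f$. The error is therefore $\|b(r)\|$. For a hyperrectangle, Minkowski's inequality gives $\E\|X\|^4\le\|d\|^4/80=\de_S^4/5$. Then Lemma~\ref{lem:stein} yields $\|b(r)\|^2\le\frac3{50}L_H^2\de_S^4\le\frac1{16}L_H^2\de_S^4$. If $\Sigma=\lambda\id$, then $\|b(r)\|^2\le\Var r(X)/\lambda\le\gamma\,\E\|\nabla r(X)\|^2$ by \eqref{eq:poincare}.
\end{proof}

\section{Conclusion and future research directions}\label{sec:conc}

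At a vertex of a hyperrectangle, the worst-case error of the GSG ad infinitum is of order $\chi L\de_S$, with no further dependence on the dimension. For hypercubes, the best dimension-free constant is $(1+4\sqrt5)/16$. At other reference points of a hyperrectangle or an isotropic region, the order of the error is governed by the vector $q$.

Some questions remain. Theorem~\ref{thm:sharp} identifies $\kappa$ as a limit, and we do not know the exact value of $\err([0,1]^n)$ for a fixed $n\ge2$. When $L$ is measured only on the hyperrectangle, the best coefficient of $\sqrt{\chi^2-1}$ lies between $59/162$ and $\sqrt{29/135}$, and its value is open. For a non-isotropic convex region, the term $\omega$ in Theorem~\ref{thm:convex} can overestimate the error, as thin centered hyperrectangles show. It would be useful to have a geometric quantity that gives the correct order for each such region.

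\end{document}
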